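\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{The effective eigengap of sparse invariant coordinate selection with random loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Invariant coordinate selection finds an unmixing matrix by diagonalizing two scatter matrices. It amplifies their errors by the inverse of the smallest gap $d_i-d_{i+1}$ between the standardized kurtoses, a factor at least of the order of the dimension $p$. This work studies what a sparsity constraint does to that factor. The loadings are assumed independent, each being zero with a fixed probability $1-\theta$ and otherwise drawn from a bounded symmetric density supported away from zero and infinity. We show that, with high probability and for an imposed sparsity level close to the true one, the smallest gap can be replaced by the smallest difference $d_i-d_{i+\lfloor\kappa p\rfloor}$, for any $\kappa<\min\{2(1-\theta),1\}$. The resulting Frobenius norm bound is global and linear, its constant does not depend on $p$, and it fails above this threshold. For one component at a time the threshold is $1-\theta$. In a Gaussian two-sample model with evenly spread eigenvalues, any fixed proportion of zeros thus lowers the sample size needed for all components from at least order $p^2$ to order $p$, and raises the tolerated contamination from at most order $1/p$ to a constant. The estimators use a cardinality constraint, and no efficient algorithm for them is claimed.
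\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Many multivariate methods describe data through the eigenvectors of a matrix or of a pair of matrices. Such a description is only as reliable as the eigenvalues are separated, and a large number of eigenvalues cannot all be well separated. This article shows that zeros in the eigenvectors can make up for the missing separation, and finds the exact extent to which they do so for random loadings.

Our setting is independent component analysis (ICA), in which an observed $p$-vector has the form
\begin{align*}
x=\Omega z+\mu ,
\end{align*}
the sources $z_1,\ldots,z_p$ are independent, and the target is the unmixing matrix $W=\Omega^{-1}$. Invariant coordinate selection (ICS) \cite{oja2006,tyler2009} recovers the rows of $W$ as the solutions of $S_2v=dS_1v$ for two suitable scatter matrices. The eigenvalues $d_1\geq\cdots\geq d_p$ are generalized kurtoses of the sources. As in the classical theory of eigenvectors \cite{davis1970}, an error in the scatters, whether due to sampling or to outliers, gets divided by the smallest gap $d_i-d_{i+1}$. When the kurtoses are scaled to the unit interval, this gap is at most $1/(p-1)$, and it is zero as soon as two sources have the same distribution.

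Heinonen and Virta \cite{heinonen2025}, building on \cite{li2007}, introduced sparse ICS (SICS), where each row of the estimate has a prescribed number $r$ of non-zero loadings. Their simulations with random sparse unmixing matrices show clear gains from sparsity, but their theorems do not account for these gains. Their consistency result concerns one component, fixed $p$, distinct kurtoses, and a penalty so small that SICS and ICS agree to first order. Their robustness result states that the estimate stays bounded. They leave the behavior for growing $p$ as an open problem. The purpose of this work is to identify the quantity that takes the place of the eigengap under a sparsity constraint.

The earlier literature falls into three groups. In the theory of sparse eigenvector estimation, see, e.g., \cite{tan2018}, sparsity reduces the noise, but the bounds still involve the gap to the neighboring eigenvalue. ICA methods based on the whole fourth cumulant tensor \cite{auddy2025} need no gaps, but they use more than two matrices and require kurtoses bounded away from the Gaussian value. See also \cite{bi2026} for the sample complexity of ICA with several environments.

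In the second group, sparsity is used to fix a rotation that the eigenvalues leave free. That $m$ factors need $m(m-1)/2$ zeros goes back to \cite{anderson1956}; \cite{spielman2012} showed that the rows of a random sparse $m\times p$ matrix are the sparsest vectors in their span when $p$ is at least of order $m\ln m$; \cite{demanet2014} studied the stable recovery of one sparse vector from a random subspace; \cite{garfinkle2019} proved linear stability of sparse codes under combinatorial conditions; and \cite{rohe2023,cui2026} gave statistical guarantees for factor rotations. For ICA with a single covariance matrix, \cite{abrahamsen2018} recovered a random mixing matrix whose proportion of non-zeros is at most of order $p^{-1/2}$, and \cite{ng2023} proved identifiability for matrices that can be permuted to triangular form. The third group consists of statistical physics analyses of matrix factorization in proportional dimensions \cite{sakata2013,barbier2024}, which predict phase transitions for the average error per entry under random noise. As far as we know, none of these works gives a dimension-free perturbation bound for an arbitrary spectrum, or one that holds up to the count of \cite{anderson1956}.

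Write $\gamma_k=\min_i(d_i-d_{i+k})$, so that $\gamma_1$ is the usual eigengap. For loadings that are independently zero with a fixed probability $1-\theta$, as in Definition~\ref{def:model}, our contributions are as follows.
\begin{itemize}
\item We prove that, for $r$ slightly above $\theta p$, the error of any sparse approximate solution is at most $C/\gamma_k$ times its residual, for $k=\lfloor\kappa p\rfloor$ and any $\kappa<\min\{2(1-\theta),1\}$. Each zero in a loading vector therefore allows skipping two eigenvalues. The norms are unnormalized Frobenius norms, so the bound detects an error in a single component as well as one spread over all of them. It requires no initial estimate and no knowledge of where the zeros are.
\item We prove the corresponding bound for one component at a time, where each imposed zero allows skipping one eigenvalue. Here $r/p$ may be anywhere between $\theta$ and $2\theta-\theta^2$.
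\item We show that none of these three thresholds can be increased.
\item We transfer the bounds to arbitrary estimates of the scatters, and obtain explicit rates under contamination in a Gaussian two-sample model.
\end{itemize}

Section~\ref{sec:background} introduces the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:discussion} discusses their limitations. The longer proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. ``With high probability'' means with probability tending to one as $p\to\infty$.

\section{Theoretical background}\label{sec:background}

\subsection{ICS as joint diagonalization}

A scatter matrix is a positive definite functional with $S(Ax+b)=AS(x)A^\top$ for invertible $A$. It has the independence property if it is diagonal for vectors with independent components. For two such functionals the sources can be scaled and ordered so that \cite{oja2006}
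\begin{align}\label{eq:ics}
WS_1W^\top=I_p,\qquad WS_2W^\top=D=\mathrm{diag}(d_1,\ldots,d_p),\qquad 1\geq d_1\geq\cdots\geq d_p\geq0 .
\end{align}
The restriction to $[0,1]$ is only a standardization, as $S_2$ can be replaced by $aS_2+bS_1$ with $a>0$. We use nothing but \eqref{eq:ics}, and ties are allowed.

The amount by which a candidate $V\in\R^{p\times p}$ fails to solve \eqref{eq:ics} is its \emph{residual}
\begin{align*}
R_\bullet(V)=\|VS_1V^\top-I_p\|_\bullet+\min_{D'\ \mathrm{diagonal}}\|VS_2V^\top-D'\|_\bullet,\qquad\bullet\in\{F,2\}.
\end{align*}
Its total error and its largest componentwise error are
\begin{align*}
L_F(V)=\min_P\|V\Omega-P\|_F,\qquad L_{\max}(V)=\min_P\max_i\|(V\Omega-P)^\top e_i\|,
\end{align*}
where $P$ runs over the signed permutation matrices. We denote by $\mathcal V_r$ the set of $p\times p$ matrices having at most $r$ non-zero elements in each row.

\subsection{Random sparse loadings and higher-order gaps}

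\begin{definition}\label{def:model}
Fix $\theta\in(0,1)$ and $K>1$. The matrix $W$ has \emph{random sparse loadings} if $W_{ij}=p^{-1/2}\xi_{ij}g_{ij}$, where all variables are independent, $\xi_{ij}\sim\mathrm{Bernoulli}(\theta)$, and the $g_{ij}$ have a common symmetric density, bounded by $K$ and supported on $\{1/K\leq|g|\leq K\}$.
\end{definition}

This is the independent-entry version of the main simulation design of \cite{heinonen2025}, in which the non-zero loadings are uniform on $[-3,-1]\cup[1,3]$. The factor $p^{-1/2}$ is only for convenience. With high probability $W$ is invertible, and each $D$ then determines $S_1,S_2$ through \eqref{eq:ics}. The $i$th row of $W$ always goes with the $i$th largest kurtosis, so the order of the kurtoses is not adapted to the loadings.

\begin{definition}
For $1\leq k\leq p-1$, the \emph{gap of order $k$} is $\gamma_k=\min_{1\leq i\leq p-k}(d_i-d_{i+k})$.
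\end{definition}

Thus $\gamma_k>0$ exactly when no kurtosis is repeated more than $k$ times. For the evenly spread values $d_i=1-(i-1)/(2p)$ we have $\gamma_1=1/(2p)$, whereas $\gamma_{\lfloor\kappa p\rfloor}\to\kappa/2$.

\section{Sparse and robust ICS with small eigengaps}\label{sec:main}

\subsection{Perturbation bounds}

The following is our main result. It is proven in several steps in \ref{sec:proof_main}.

\begin{theorem}\label{theo:main}
Let $W$ have random sparse loadings, fix $0<\kappa<\min\{2(1-\theta),1\}$ and let $k=\lfloor\kappa p\rfloor$. There exist $\varrho>\theta$ and $C<\infty$, depending only on $\theta,K,\kappa$, such that for $r=\lfloor\varrho p\rfloor$, with high probability,
\begin{align*}
\gamma_k\,L_F(V)\leq C\,R_F(V)\qquad\mbox{for all $D$ and all }V\in\mathcal V_r .
\end{align*}
\end{theorem}

Since $\varrho>\theta$, the matrix $W$ itself belongs to $\mathcal V_r$ with high probability. For evenly spread kurtoses, one percent of zeros already bounds the error amplification independently of $p$. If half of the loadings are zero, then even $99\%$ of the sources may be Gaussian, as long as the kurtoses of the others stay away from theirs.

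The next result treats the components individually and is proven in \ref{sec:proof_single}.

\begin{theorem}\label{theo:single}
Let $W$ have random sparse loadings, fix $\theta<\varrho<2\theta-\theta^2$ and $0<\kappa<1-\varrho$, and let $r=\lfloor\varrho p\rfloor$, $k=\lfloor\kappa p\rfloor$. There exists $C$, depending only on $\theta,K,\varrho,\kappa$, such that the following holds with high probability for all $D$. For every $\lambda\in\R$ and every $v$ with at most $r$ non-zero elements and $v^\top S_1v=1$,
\begin{align}\label{eq:single}
\gamma_k\min_{i,\pm}\|\Omega^\top v\pm e_i\|\leq C\,\|S_1^{-1/2}(S_2-\lambda S_1)v\| .
\end{align}
Moreover, $\gamma_kL_{\max}(V)\leq CR_2(V)$ for every $V\in\mathcal V_r$.
\end{theorem}

We briefly describe the proofs. An approximate eigenvector is nearly a combination of $k$ consecutive rows of $W$. When $k<p-r$, only the rows themselves are sparse among these combinations, and a stable version of this fact gives Theorem~\ref{theo:single}. For larger $k$ the span contains continua of sparse vectors, so Theorem~\ref{theo:main} has to use the orthogonality of the components, and a direct union bound over the orthogonal group is too costly. We first show that most of the columns of $W$ already reduce the possible rotations to a short list, against which the remaining columns act as an independent test. This controls the error on average only. We then magnify a hypothetical small error and apply the same result again, which forces the error to be nearly of low rank. Such an error must be concentrated on a few rows and, by orthogonality, on the same few columns. There the argument for single components applies.

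\subsection{Sharpness of the thresholds}

The limits of the two theorems come from counting equations, and they apply to every $W$.

\begin{theorem}\label{theo:lower}
Let $W\in\mathcal V_r$ be invertible, fix $D$ and let $k\leq p-1$.
\begin{itemize}
\item[(i)] If $k>2(p-r)$ and $L_F\leq\chi R_F$ on $\mathcal V_r$ for some finite $\chi$, then $\chi\gamma_k\geq1$.
\item[(ii)] If $k>p-r$ and $\min_{i,\pm}\|\Omega^\top v\pm e_i\|\leq\chi\|S_1^{-1/2}(S_2-\lambda S_1)v\|$ for all $v,\lambda$ as in Theorem~\ref{theo:single} and some finite $\chi$, then $\chi\gamma_k\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Let $I=\{i,\ldots,i+k\}$ satisfy $d_i-d_{i+k}=\gamma_k$, and mark $p-r$ zeros in each of these rows of $W$. In case (i), $(k+1)(p-r)<k(k+1)/2$. Hence there is a skew-symmetric $\Gamma$, supported on $I\times I$ and with $\|\Gamma\|_F=1$, such that $\Gamma W$ vanishes at the marked positions. Then $V=(I_p+t\Gamma)W\in\mathcal V_r$, and for small $t>0$ we have $L_F(V)=t$ and
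\begin{align*}
R_F(V)\leq t\|\Gamma D-D\Gamma\|_F+\mathcal O(t^2)\leq t\gamma_k+\mathcal O(t^2).
\end{align*}
In case (ii), take a unit vector $y$, supported on $I\setminus\{i\}$, such that $W^\top y$ vanishes at the marked positions of row $i$. For $v=W^\top(e_i+ty)/\sqrt{1+t^2}$ and $\lambda=d_i$, the error is $t+\mathcal O(t^2)$ and the residual is at most $t\gamma_k$. Letting $t\to0$ gives both claims.
\end{proof}

For $r=p$ we recover the factor $1/\gamma_1$ of ordinary ICS. Choose next $D$ with $\gamma_{k-1}=0<\gamma_k$ and apply Theorem~\ref{theo:lower} with $k-1$. This shows that Theorem~\ref{theo:main} is false for $2(1-\theta)<\kappa<1$, and that \eqref{eq:single} is false for $1-\varrho<\kappa<1$.

The remaining two restrictions are also needed. If $\varrho>2\theta-\theta^2$ and $d_1=d_2$, then with high probability the sum of the first two rows of $W$ is an eigenvector with at most $r$ non-zeros. Finally, Theorem~\ref{theo:main} does not extend to $k=p-1$ for any $\theta$. To see this, let $d_1=\cdots=d_{p-1}>d_p$ and take a unit vector $u$ with $u_p=0$ such that $W^\top u$ has at most two non-zeros. Then $(I_p-2uu^\top)W$ has residual zero and differs from $W$ in at most two columns. With high probability $u$ has more than two non-zeros, so the reflection is not a signed permutation.

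\subsection{Consistency and robustness}

Given symmetric estimates $\hat S_1,\hat S_2$, let $\hat R_\bullet$ be the residual computed from them, and let $\hat W_\bullet$ minimize $\hat R_\bullet$ over $\mathcal V_r$. This is the cardinality-constrained counterpart of SICS, and its only tuning parameter is $r$. We measure the errors of the scatters by
\begin{align*}
\Delta_\bullet=\|E_1\|_\bullet+\|E_2\|_\bullet,\qquad E_a=W(\hat S_a-S_a)W^\top .
\end{align*}
For affine equivariant estimates, $E_a$ is the error that would be made on the unmixed data, so the conditioning of $\Omega$ plays no role.

\begin{corollary}\label{cor:plugin}
With high probability, the following hold for all $D$ and all $\hat S_1,\hat S_2$ with $\Delta_2\leq1/6$. In the setting of Theorem~\ref{theo:main}, $\gamma_kL_F(\hat W_F)\leq4C\Delta_F$. In the setting of Theorem~\ref{theo:single}, $\gamma_kL_{\max}(\hat W_2)\leq4C\Delta_2$.
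\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:plugin}]
Let $M=V\Omega$. Lemma~\ref{lem:polar}(i) gives $\|ME_aM^\top\|_\bullet\leq\|E_a\|_\bullet+3\|E_a\|_2R_\bullet(V)$, and thus $R_\bullet(V)\leq\hat R_\bullet(V)+\Delta_\bullet+R_\bullet(V)/2$. If $W\in\mathcal V_r$, then $\hat R_\bullet(\hat W_\bullet)\leq\hat R_\bullet(W)\leq\Delta_\bullet$. Hence $R_\bullet(\hat W_\bullet)\leq4\Delta_\bullet$, and the theorems apply.
\end{proof}

Because the perturbation is arbitrary, the corollary covers both the sampling error and the contamination bias of any pair of scatters. We make it explicit in a model where the gain can be compared with all other methods. In it, $S_1$ and $S_2$ are the covariance matrices of Gaussian sources in two regimes, as in \cite{pham2001}.

\begin{corollary}\label{cor:gaussian}
Let $d_p\geq1/2$. For $a=1,2$, observe $n$ independent vectors from $(1-\varepsilon)N(0,S_a)+\varepsilon G_a$, where $G_a$ is arbitrary. There are constants $c,C>0$, not depending on $n,p,\varepsilon,D$, and estimators for which the following hold with high probability.
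\begin{itemize}
\item[(i)] If $\sqrt{p/n}+\varepsilon\leq c$, then $\gamma_kL_{\max}\leq C(\sqrt{p/n}+\varepsilon)$ in the setting of Theorem~\ref{theo:single}, and $\gamma_kL_F/\sqrt p\leq C(\sqrt{p/n}+\varepsilon)$ in the setting of Theorem~\ref{theo:main}.
\item[(ii)] If $p/\sqrt n+\varepsilon\leq c$, then $\gamma_kL_F\leq C(p/\sqrt n+\varepsilon)$ in the setting of Theorem~\ref{theo:main}.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:gaussian}]
For (i), use the matrix depth estimator. It is affine equivariant, and by \cite[Theorem 3.1]{chen2018} its spectral norm error at a contaminated $N(0,I_p)$ is at most $C(\sqrt{p/n}+\varepsilon)$ with high probability. This bounds $\Delta_2$, and $\Delta_F\leq\sqrt p\,\Delta_2$.

For (ii), use the minimum distance estimator over the centered normal laws. Its Yatracos sets are defined by quadratic forms and have Vapnik--Chervonenkis dimension $\mathcal O(p^2)$. Its total variation error is therefore at most $C(p/\sqrt n+\varepsilon)$ with high probability \cite{devroye2001}. By \cite{devroye2018}, the total variation distance of $N(0,S)$ and $N(0,\hat S)$ is at least $\min\{1,\|S^{-1/2}\hat SS^{-1/2}-I_p\|_F\}/100$. This bounds $\Delta_F$, and $\Delta_2\leq\Delta_F$. In both cases Corollary~\ref{cor:plugin} concludes the proof.
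\end{proof}

In (ii), the contamination term bounds the bias of all $p$ components together. For evenly spread eigenvalues, (i) shows that every component is estimated to any fixed accuracy with $n$ of order $p$ and a fixed proportion of outliers.

No method that ignores sparsity can do this. Rotate the two rows of $W$ with the closest eigenvalues by $45$ degrees. This leaves $S_1$ unchanged and moves $N(0,S_2)$ by at most $C\gamma_1^2=\mathcal O(p^{-2})$ in Kullback--Leibler divergence, and hence by $\mathcal O(1/p)$ in total variation. If $n\leq cp^2$, the two samples are within total variation $1/2$ of each other. If $\varepsilon\geq C/p$, the contaminations can be chosen to make the two models identical. In either case, no estimator has $L_{\max}<1/3$ with probability above $3/4$ under both models.

\section{Discussion}\label{sec:discussion}

Sparsity is usually credited with reducing the number of parameters. When $\theta$ is close to one, that reduction is negligible, and yet for evenly spread kurtoses the error amplification falls from order $p$ to a constant. The reason is that the scatters determine most rotations well, and the zeros are needed only for the rotations between components with similar kurtoses. The same mechanism acts on the bias caused by outliers, so the sparsity level is also a robustness parameter.

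The results concern global minimizers under a cardinality constraint. They give no guarantee for the LASSO-based algorithm of \cite{heinonen2025}, and we do not know how large $k$ can be for a polynomial-time method. The proportion $\theta$ is fixed, and the constants in Theorem~\ref{theo:main} are far too large for numerical use. The overestimation of $r$ allowed there is proportional to $p$ but small. Theorem~\ref{theo:lower} suggests that the full range is $\kappa<\min\{2(1-\varrho),1\}$ together with $\varrho<2\theta-\theta^2$, but we have not proven this.

\appendix

\section{Proof of Theorem \ref{theo:single}}\label{sec:proof_single}

In both appendices, $p$ is large and $c,C$ are positive constants whose values may change. They depend only on the fixed parameters of the theorem being proven. Let $\sigma_s(u)$ be the distance from $u$ to the vectors with at most $s$ non-zero elements. It is $1$-Lipschitz in $u$ and non-increasing in $s$. A set in a subscript means that the elements outside it are replaced with zeros. The set of zero positions of $W$ is $Z$, and $Z_i$ is its section in row $i$. Rows of matrices are written as column vectors, and $\gamma=\gamma_k$, which we may assume positive. Note that for every $\lambda$,
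\begin{align}\label{eq:interval}
\{l:|d_l-\lambda|<\gamma/2\}\ \mbox{ is an interval of at most $k$ indices.}
\end{align}

We use the following facts from \cite{rudelson2009}. For an $N\times m$ matrix, $N\geq m$, with i.i.d.\ standardized sub-Gaussian elements, the spectral norm exceeds $C\sqrt N$ with probability at most $e^{-cN}$, and the smallest singular value is at most $t(\sqrt N-\sqrt{m-1})$ with probability at most $(Ct)^{N-m+1}+e^{-cN}$. Together with Hoeffding's inequality, they show that, for some $C_0\geq1$ and with high probability, $W$ is invertible and
\begin{align}\label{eq:basic}
\|W\|_2\leq C_0,\qquad|Z_i|=(1-\theta)p+o(p),\qquad|Z_i\cap Z_l|=(1-\theta)^2p+o(p),
\end{align}
uniformly in $i\neq l$. This event is included in all high-probability statements below.

\begin{lemma}\label{lem:polar}
(i) Let $M=HO$ with $H$ positive semi-definite and $O$ orthogonal. For symmetric $A$ and $\bullet\in\{F,2\}$,
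\begin{align*}
\|M-O\|_\bullet\leq\|MM^\top-I\|_\bullet,\qquad\|MAM^\top-OAO^\top\|_\bullet\leq3\|A\|_2\|MM^\top-I\|_\bullet .
\end{align*}
(ii) For an orthogonal $O$ with rows $o_i$, there is a signed permutation matrix with rows $p_i$ such that $\|o_i-p_i\|\leq2\sigma_1(o_i)$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:polar}]
For $h\geq0$, both $|h-1|$ and $(h-1)^2$ are at most $|h^2-1|$. With $B=H-I$ and $A'=OAO^\top$, we have $HA'H-A'=BA'+A'B+BA'B$, and H\"older's inequality gives $\|BA'B\|_\bullet\leq\|A\|_2\|B^2\|_\bullet$. This proves (i).

For (ii), the elements with $O_{il}^2>1/2$ lie in distinct rows and columns. Complete their positions to a permutation, and choose the signs so that $o_i^\top p_i\geq0$. In the rows containing such an element, $\|o_i-p_i\|^2=2(1-|O_{il}|)\leq2\sigma_1(o_i)^2$. In the others, $\|o_i-p_i\|^2\leq2\leq4\sigma_1(o_i)^2$.
\end{proof}

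Let $V\in\mathcal V_r$ have the zero set $Z'$, and let $O$ be the orthogonal polar factor of $V\Omega$. By Lemma~\ref{lem:polar}(i), there is a diagonal $D'$ such that
\begin{align}\label{eq:reduction}
\|V\Omega-O\|_\bullet\leq R_\bullet(V),\qquad\|OD-D'O\|_\bullet\leq3R_\bullet(V),\qquad\|OW-V\|_\bullet\leq C_0R_\bullet(V).
\end{align}

The next lemma is a stable version, in proportional dimensions, of the uniqueness result of \cite{spielman2012}. Its proof uses the division into compressible and incompressible vectors from \cite{rudelson2009}.

\begin{lemma}\label{lem:rows}
Let $\theta<\varrho<2\theta-\theta^2$ and $r=\lfloor\varrho p\rfloor$. There are $a,c>0$ such that, with high probability,
\begin{align}\label{eq:rows}
\sigma_r(W^\top u)\geq c\,\sigma_1(u)
\end{align}
for all $u$ with at most $ap$ non-zero elements. If $\kappa<1-\varrho$, the same holds, with a smaller $c$, for all $u$ supported on an interval of at most $\kappa p$ indices.
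\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
By scaling, let $u=\lambda e_l+y$, where $y_l=0$, $\|y\|=\sigma_1(u)=1$ and $|\lambda|\geq\|y\|_\infty$. If $|\lambda|\geq2C_0K\sqrt p$, the at most $r$ elements of $W^\top u$ outside $Z_l$ are its largest ones, and $\sigma_r(W^\top u)$ does not depend on $\lambda$. We may thus assume $|\lambda|\leq2C_0K\sqrt p$, so that $l$ and $\lambda$ contribute only a polynomial factor to the nets below. For fixed $u$, the variables $T_j=\sqrt p\,(W^\top u)_j$ are i.i.d.

Let $0<t<1$. If $\|y\|_\infty\geq\sqrt t$, two elements of $u$ are at least $\sqrt t$ in absolute value, and the density bound gives $\Prob(|T_j|\leq t)\leq(1-\theta)^2+2K\sqrt t$. Otherwise the Berry--Esseen theorem, applied conditionally on row $l$, gives $\Prob(|T_j|\leq t)\leq C\sqrt t$. Hence there are $t,c_1>0$ such that $\Prob(|T_j|>t)\geq\varrho+2c_1$ for all $u$. By Hoeffding's inequality, $\sigma_r(W^\top u)\geq t\sqrt{c_1}=:2c_2$, except with probability $e^{-2c_1^2p}$. For small $a$, the admissible vectors with at most $ap$ non-zeros have a $(c_2/C_0)$-net with at most $e^{c_1^2p}$ points. A union bound gives the first claim with $c=c_2$.

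For the second claim, suppose first that $\sigma_{ap-1}(y)\leq c_3:=\min\{1/2,c_2/(4C_0)\}$. Keep only the $\lfloor ap\rfloor-1$ largest elements of $y$ and apply the first claim. This gives $\sigma_r(W^\top u)\geq c_2/2-C_0c_3\geq c_2/4$.

Otherwise the remaining elements of $y$ have norm at least $c_3$, and each is $\mathcal O(p^{-1/2})$. The Berry--Esseen theorem, applied to their contribution, gives $\Prob(|T_j|\leq s)\leq C(s+p^{-1/2})$ for all $s>0$. Put $\beta=(1-\varrho-\kappa)/2$ and fix a small $t>0$. If $\sigma_r(W^\top u)\leq2t$, then at least $(\kappa+\beta)p$ of the $|T_j|$ are at most $2t/\sqrt\beta$, which has probability at most $2^p(Ct)^{(\kappa+\beta)p}$. The vectors in question have a $(t/C_0)$-net of size at most $p^C(C/t)^{\kappa p}$. For small enough $t$ the product of the two bounds tends to zero, and then $\sigma_r(W^\top u)\geq t$ for all of these vectors.
\end{proof}

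\begin{proof}[Proof of Theorem \ref{theo:single}]
For any $u$ and $\lambda$, the restriction of $u$ to the interval \eqref{eq:interval} is within $2\|(D-\lambda I)u\|/\gamma$ of $u$. Applying Lemma~\ref{lem:rows} to the restriction gives
\begin{align}\label{eq:one_row}
\sigma_1(u)\leq C\{\sigma_r(W^\top u)+\|(D-\lambda I)u\|/\gamma\}.
\end{align}
For \eqref{eq:single}, take the unit vector $u=\Omega^\top v$. Then $\sigma_r(W^\top u)=0$ and $\min_{i,\pm}\|u\pm e_i\|\leq\sqrt2\sigma_1(u)$. As $S_1^{-1/2}\Omega$ is orthogonal, $\|(D-\lambda I)u\|=\|S_1^{-1/2}(S_2-\lambda S_1)v\|$, and \eqref{eq:single} follows. For the last claim, \eqref{eq:reduction} and \eqref{eq:one_row} give $\sigma_1(o_i)\leq CR_2(V)/\gamma$ for every $i$, and Lemma~\ref{lem:polar}(ii) concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof_main}

Put $\kappa^*=\min\{2(1-\theta),1\}$. Let $N_\delta(A)$ be the number of singular values of $A$ that exceed $\delta$. It does not increase on passing to a submatrix, and
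\begin{align}\label{eq:counting}
N_{s+t}(A+B)\leq N_s(A)+N_t(B),\qquad N_{st}(AB)\leq N_s(A)+N_t(B),\qquad N_\delta(A)\leq\|A\|_F^2/\delta^2 .
\end{align}
Spaces of matrices carry the Frobenius inner product. The generic constants $c,C$ never depend on the auxiliary parameters $\lambda,\delta,\beta,\omega,\omega_1,\nu$.

We start by showing that, below the threshold, the derivative of $U\mapsto U^\top U$ along the non-zero loadings has few small singular values. This is where the factor two enters.

\begin{lemma}\label{lem:jacobian}
Let $U$ be an $m\times q$ submatrix of $W$ on fixed rows and columns, where $m/p\to\alpha>0$, $q/p\to\alpha'$ and $\alpha<\alpha'\kappa^*$. Let $J$ be the map $X\mapsto U^\top X+X^\top U$, defined on the matrices that vanish wherever $U$ does. For every fixed $\lambda\in(0,1)$, with high probability, $\det(J^\top J+\lambda I)\geq e^{-Cp^2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:jacobian}]
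We use the leave-one-out method of random matrix theory. Let $\mathcal B$ be the same map from all of $\R^{m\times q}$ to the symmetric matrices. Its column at the position $s=(i,j)$ is $b_s=u_ie_j^\top+e_ju_i^\top$, where $u_i$ is the $i$th row of $U$, and $\|b_s\|_F\leq2K$. Define
\begin{align*}
G=(JJ^\top+\lambda I)^{-1},\qquad G_s=\Big(\sum_{t\neq s}\xi_tb_tb_t^\top+\lambda I\Big)^{-1},\qquad f_{st}=b_s^\top G_sb_t,\qquad\ell_s=f_{ss},
\end{align*}
where the $b_t$ are treated as vectors. The $\ell_s$ are identically distributed, and $b_s^\top Gb_s=\ell_s/(1+\xi_s\ell_s)$. Constants $C_\lambda$ may depend on $\lambda$.

\emph{The mean of $\ell_s$.} The matrices $X$ with $XU^\top$ symmetric form a space of dimension at least $mq-m(m-1)/2$. On this space,
\begin{align*}
\|\mathcal BX\|_F^2=2\|U^\top X\|_F^2+2\|XU^\top\|_F^2\geq c\|X\|_F^2
\end{align*}
with high probability, because $\alpha<\alpha'$. So $\mathcal B\mathcal B^\top$ has at least that many eigenvalues above $c$. The operator $\lambda G$ dominates the projection onto the kernel of $J^\top$, whose codimension is at most $\theta mq+o(p^2)$ with high probability. Since $\alpha<2(1-\theta)\alpha'$, we obtain
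\begin{align*}
\lambda\sum_s\ell_s\geq\tr(\lambda G\mathcal B\mathcal B^\top)\geq c\{(1-\theta)mq-m^2/2-o(p^2)\}\geq c'p^2
\end{align*}
with high probability. Hence $\lambda\E\ell_s\geq2c_0$, where $c_0>0$ does not depend on $\lambda$.

\emph{Changing the elements of $U$.} Hold the weights $\xi_t$ in $G_s$ fixed, and view $f=f_{st}$ as a function of $U$. We claim that, for all $|h_{il}|\leq2K/\sqrt p$,
\begin{align}\label{eq:differences}
\sum_{i,l}\{f(U+h_{il}e_ie_l^\top)-f(U)\}^2\leq C_\lambda/p .
\end{align}
Let $\Xi$ be the diagonal matrix of the weights, with zero at $s$. Then $G_s$ is the upper left block of the inverse of
\begin{align*}
\mathcal L=\begin{pmatrix}\lambda I&\mathcal B\Xi\\ \Xi\mathcal B^\top&-I\end{pmatrix}.
\end{align*}
Pairing $\mathcal L(N,X)$ with $(N,-X)$ shows that $\|\mathcal L^{-1}\|_2\leq1/\lambda$ for every $U$. The objects $\mathcal L,b_s,b_t$ are affine in $U$, and their derivatives in a direction $E$ have norm at most $2\|E\|_F$. Hence the first and second derivatives of $f$ in unit directions are at most $C_\lambda$. The linear Taylor terms in \eqref{eq:differences} therefore contribute at most $C_\lambda/p$. So do the remainders of the at most $2p$ elements in the rows of $s$ and $t$.

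The other elements do not affect $b_s$ or $b_t$. Their remainders equal $h_{il}^2\,w_s^\top\mathcal E_{il}(\mathcal L+h_{il}\mathcal E_{il})^{-1}\mathcal E_{il}w_t$, where $\mathcal E_{il}=\partial\mathcal L/\partial U_{il}$ and $w_s=\mathcal L^{-1}(b_s,0)$. We have $\|\mathcal E_{il}(N,X)\|^2\leq4\|Ne_l\|^2+4\|X^\top e_i\|^2$, and so $\sum_{i,l}\|\mathcal E_{il}w_s\|^2\leq4p\|w_s\|^2$. The squared remainders thus sum to at most $C_\lambda/p$, proving \eqref{eq:differences}.

\emph{The variance of $\ell_s$.} Let $t\neq s$. If they lie in different rows, changing the sign of the row of $t$ in $U$ changes the sign of $f_{st}$. If they lie in the same row, changing the sign of the column of $t$ does so. By symmetry, $\E(f_{st}\mid\xi)=0$. If the sum of the squared maximal one-coordinate changes of a function of independent variables is always at most $v$, then its deviations from the mean have tails at most $2e^{-x^2/(2v)}$ \cite[Theorem 6.7]{boucheron2013}. Given $\xi$, this and \eqref{eq:differences} yield $\E f_{st}^6\leq C_\lambda p^{-3}$. Also, $\E\sum_tf_{st}^2=\E\|\mathcal B^\top G_sb_s\|^2\leq C_\lambda\E\|U\|_2^2\leq C_\lambda$. The Cauchy--Schwarz inequality now gives $\sum_{t\neq s}\E f_{st}^4\leq C_\lambda p^{-1/2}$.

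We apply the Efron--Stein inequality to $\ell_s$, resampling one pair $(\xi_t,g_t)$ at a time. This changes $(\Xi,U)$ to $(\Xi',U')$. The differences $\ell_s(\Xi,U')-\ell_s(\Xi,U)$ are controlled by \eqref{eq:differences}. By exchangeability, $\ell_s(\Xi',U')-\ell_s(\Xi,U')$ has the law of $\ell_s(\Xi,U)-\ell_s(\Xi',U)$. The latter is zero for $t=s$, and otherwise at most $(1+4K^2/\lambda)f_{st}^2$ in absolute value, by the Sherman--Morrison formula. Hence $\mathrm{Var}(\ell_s)\leq C_\lambda p^{-1/2}$.

Consequently, with high probability, only $o(p^2)$ positions have $\lambda\ell_s<c_0$. The diagonal elements of $(J^\top J+\lambda I)^{-1}=\lambda^{-1}(I-J^\top GJ)$ are $1/\{\lambda(1+\ell_s)\}$, so its trace is at most $2p^2/c_0$. The claim follows from $\ln\det A\leq\tr A$ for positive definite $A$.
\end{proof}

The next lemma turns a determinant into a probability bound. Combining the area formula with B\'ezout's theorem in this way is a standard device, see \cite{yomdin2004}.

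\begin{lemma}\label{lem:small_ball}
Let $g$ have at most $p^2$ independent elements with densities bounded by $K$. Let $F$ have at most $p^2$ coordinates, each a polynomial of degree at most two, and let $F'$ be its Jacobian matrix. Then
\begin{align*}
\E\big[\det\{I+F'(g)^\top F'(g)\}^{1/2}e^{-\|F(g)\|^2/2}\big]\leq e^{Cp^2}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:small_ball}]
By the Cauchy--Binet formula, the square root is at most the sum of the absolute values of all minors of $F'$, the empty one included. There are at most $4^{p^2}$ of them. For a minor of order $l$, condition on the variables that it does not involve, and drop from the exponent the coordinates of $F$ that it does not involve. What remains is a map $\R^l\to\R^l$ under which each point has at most $2^l$ regular preimages, by B\'ezout's theorem. By the area formula, the minor contributes at most $(2K\sqrt{2\pi})^l$.
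\end{proof}

For a set $Z'$ of positions, let $Q_j$ be the diagonal projection onto $\{i:(i,j)\in Z'\}$, and let $\Pi_j$ be the diagonal projection onto $\{i:\xi_{ij}=1\}$. If $Q_jA\Pi_j=0$ for all $j$, then $AW$ vanishes on $Z'$ whatever the values $g_{ij}$ are. We next show that, approximately, this is the only way for a rotation to keep the matrix sparse. Using one part of the columns to produce a list of candidates and the rest to test them is familiar from matrix completion \cite{pimentel2016}.

\begin{lemma}\label{lem:window}
Let $U$ consist of $m$ fixed rows of $W$, where $m/p\to\alpha\in(0,\kappa^*)$, and fix $\delta,\beta\in(0,1)$. With high probability the following holds for all $A\in\R^{m\times m}$, all $Z'$ and all $V\in\R^{m\times p}$ vanishing on $Z'$. If
\begin{align*}
|Z'|\geq(1-\theta-\beta)mp,\quad\|V\|_F\leq3C_0\sqrt p,\quad N_\delta(AA^\top-I)\leq\beta p,\quad N_\delta(AU-V)\leq\beta p,
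\end{align*}
then $\sum_{j=1}^pN_{\delta^{3/4}}(Q_jA\Pi_j)\leq C\{\beta+1/\ln(1/\delta)\}p^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:window}]
The sum is at most $p^2$, so we may assume that $\delta$ is small. The orthogonal polar factor $O$ of $A$ satisfies $N_\delta(A-O)\leq\beta p$. Hence, by \eqref{eq:counting},
\begin{align}\label{eq:decomposition}
OU=V+L+E,\qquad\mathrm{rank}(L)\leq2\beta p,\qquad\|L\|_F\leq C\sqrt p,\qquad\|E\|_2\leq C\delta .
\end{align}
Fix an integer $T$ with $\alpha<(1-1/T)\kappa^*$, and divide the columns into $T$ nearly equal groups. Take one group $\mathcal J$. We use the subscript $2$ for its columns and the subscript $1$ for the others. Let $s_1$ be the number of non-zeros of $U_1$, and let $v_1$ be the number of positions outside $Z'$ in the same columns. Let $\mathcal G$ be the event that the singular values of $U_1$ lie in $[c,C_0]$ and that $U_1$ satisfies Lemma~\ref{lem:jacobian} with $\lambda=\delta^2$. It has high probability. From now on we condition on $\xi$.

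Fix $Z'$. Consider the deterministic set of pairs $(Y,L_2)$ such that $\|Y\|_2\leq C_0$ and $\|Y-V_1-L_1\|_F\leq C\delta\sqrt p$, for some $V$ and $L=(L_1,L_2)$ obeying the support, rank and norm bounds above. It contains the actual pair $(OU_1,L_2)$. The matrices $V_1$ have a $\delta\sqrt p$-net of size $(C/\delta)^{v_1}$, and the matrices $L$ have one of size $(C/\delta)^{C\beta p^2}$ \cite[Lemma 3.1]{candes2011}. Our set therefore contains a $C\delta\sqrt p$-net, in the Frobenius norm, with at most $e^{Cp^2}\delta^{-v_1-C\beta p^2}$ points.

For a net point $(Y,\hat L)$, put $\hat O=YU_1^+$, where $U_1^+$ is the pseudoinverse, and define
\begin{align*}
F_1=\frac{\sqrt p}{\delta}(U_1^\top U_1-Y^\top Y),\qquad F_2=\frac{\sqrt p}{\delta}(\hat OU_2-\hat L)_{Z'},\qquad\hat N=\sum_{j\in\mathcal J}N_{\delta^{3/4}/3}(Q_j\hat O\Pi_j).
\end{align*}
The map $F_1$ is quadratic in the $s_1$ variables $g_{ij}$ appearing in $U_1$, and its Jacobian is $J/\delta$. On $\mathcal G$, its determinant factor in Lemma~\ref{lem:small_ball} is thus at least $e^{-Cp^2}\delta^{-s_1}$. Given $U_1$, the map $F_2$ is affine in the variables appearing in $U_2$. Its Jacobian is block diagonal with the blocks $Q_j\hat O\Pi_j/\delta$, so its determinant factor is at least $e^{-Cp^2}\delta^{-\hat N/4}$. Applying Lemma~\ref{lem:small_ball} first to $U_2$ given $U_1$, and then to $U_1$, we get
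\begin{align*}
\E\big[\mathbb I(\mathcal G)\,\delta^{-s_1-\hat N/4}e^{-(\|F_1\|^2+\|F_2\|^2)/2}\mid\xi\big]\leq e^{Cp^2}.
\end{align*}
We now use Markov's inequality and a union bound over the at most $2^{p^2}$ sets $Z'$ and their nets. Outside an event of probability $e^{-p^2}$, on $\mathcal G$ every net point satisfies
\begin{align}\label{eq:union}
\delta^{-s_1-\hat N/4}e^{-(\|F_1\|^2+\|F_2\|^2)/2}\leq e^{Cp^2}\delta^{-v_1-C\beta p^2}.
\end{align}

Take the net point closest to the actual pair. Then $\|\hat O-O\|_F=\|(Y-OU_1)U_1^+\|_F\leq C\delta\sqrt p$. The orthogonality of $O$ gives $\|F_1\|\leq Cp$, and \eqref{eq:decomposition} together with $V_{Z'}=0$ gives $\|F_2\|\leq Cp$. Taking logarithms in \eqref{eq:union},
\begin{align*}
\hat N\leq4(v_1-s_1)+C\{\beta+1/\ln(1/\delta)\}p^2 .
\end{align*}
By \eqref{eq:counting}, $N_{\delta^{3/4}}(Q_jA\Pi_j)\leq N_{\delta^{3/4}/3}(Q_j\hat O\Pi_j)+C\delta^{1/2}p+\beta p$. It remains to sum over the $T$ groups. Each column is counted $T-1$ times in $v_1$ and $s_1$, so the differences $v_1-s_1$ add up to at most $(T-1)\{\beta p^2+o(p^2)\}$, and the claim follows.
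\end{proof}

We now pass from a block of rows to the whole matrix and an arbitrary spectrum.

\begin{lemma}\label{lem:global}
Fix a sufficiently small $\omega>0$ and let $\delta=e^{-1/\omega}$. There is $\eta=\eta(\omega)>0$ such that the following holds with high probability, for all $D$ with $\gamma>0$, all $A\in\R^{p\times p}$ and all $Z'$ having at least $(1-\theta-\omega)p$ positions in each row. If
\begin{align*}
\|A\|_F\leq2\sqrt p,\quad N_\delta(AA^\top-I)\leq\omega p,\quad\|AD-DA\|_F\leq\eta\gamma\sqrt p,\quad\|(AW)_{Z'}\|_F\leq\eta\sqrt p,
\end{align*}
then $\sum_{j=1}^pN_{\delta^{2/3}}(Q_jA\Pi_j)\leq C\omega p^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Put $h=\lfloor(\kappa^*-\kappa)p/4\rfloor$ and $m=k+2h$. Call an interval of $m$ indices a window if it starts at one plus a multiple of $h$ or ends at $p$. There are at most $C$ windows, they do not depend on $D$, and every interval of at most $k+h$ indices lies in one of them. Lemma~\ref{lem:window} can therefore be used on all windows at once.

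Fix an integer $M\geq1$. We cut $\{1,\ldots,p\}$ into consecutive blocks. Suppose that the blocks so far cover $\{1,\ldots,i_0\}$, starting from $i_0=0$. If $p-i_0\leq k+h$, the remaining indices form the last block. Otherwise $d_{i_0+h}-d_{i_0+h+k}\geq\gamma$. Hence there are $i_0+h\leq u<v\leq i_0+h+k$ with $v-u\leq\lceil k/M\rceil$ and $d_u-d_v\geq\gamma/M$. We end the next block at $u$ and call the indices strictly between $u$ and $v$ exceptional.

This gives at most $p/h+1\leq C$ blocks, each lying in a window. For large enough $M=M(\omega)$ there are at most $\omega p$ exceptional indices. Non-exceptional indices $i,l$ in different blocks satisfy $|d_i-d_l|\geq\gamma/M$.

Let $A^\circ$ be the block diagonal part of $A$, and put $\eta=\delta\sqrt\omega/M$. The matrix $A-A^\circ$ is the sum of a matrix supported on the exceptional rows and columns and a matrix of Frobenius norm at most $M\eta\sqrt p$. Hence $N_\delta(A-A^\circ)\leq3\omega p$. Let $V=AW-(AW)_{Z'}$. Since $N_2(A)\leq\omega p$, the rules \eqref{eq:counting} give
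\begin{align*}
N_{C\delta}(A^\circ A^{\circ\top}-I)\leq C\omega p,\qquad N_{C\delta}(A^\circ W-V)\leq C\omega p .
\end{align*}
Extend each block to its window, using on the added rows the identity matrix, the rows of $W$ and the zeros of $W$. Apply Lemma~\ref{lem:window} with the parameters $C\delta$ and $C\omega$, and sum over the blocks. This gives $\sum_jN_{(C\delta)^{3/4}}(Q_jA^\circ\Pi_j)\leq C\omega p^2$. As $(C\delta)^{3/4}+\delta\leq\delta^{2/3}$ for small $\omega$, the claim follows from \eqref{eq:counting}.
\end{proof}

The last auxiliary result shows that an error of low rank is seen by the zeros of almost every row.

\begin{lemma}\label{lem:low_rank}
There is $b>0$ such that for every $\beta>0$ there is $\beta'>0$ for which the following holds with high probability. For every subspace $\mathcal U\subset\R^p$ of dimension at most $\beta'p$, all but at most $\beta p$ indices $i$ satisfy
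\begin{align}\label{eq:low_rank}
b\|y\|\leq\sigma_{bp}\{(W^\top y)_{Z_i}\}+\mathrm{dist}(y,\mathcal U)
\end{align}
for all $y$ supported on an interval of at most $k$ indices.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:low_rank}]
Since $\kappa<1$, a fixed submatrix of $W$ with $k$ rows and at least $(1+\kappa)p/2$ columns has smallest singular value at least $c$, except with probability $e^{-cp}$. A union bound over the intervals and over small sets of deleted columns gives $a_1>0$ such that, with high probability, $\sigma_{a_1p}(W^\top y)\geq a_1\|y\|$ for all $y$ in the statement.

Call $v$ spread if $\|v\|\leq2C_0$ and $\sigma_{a_1p}(v)\geq a_1/2$. Apart from its $\lfloor a_1p\rfloor$ largest elements, the elements of such a vector are at most $2C_0/\sqrt{a_1p}$ in absolute value. Hence at least $cp$ of them exceed $a_1/(4\sqrt p)$. By Hoeffding's inequality, there is $a_2>0$ such that $\Prob\{\sigma_{a_2p}(v_{Z_i})<a_2\}\leq e^{-a_2p}$ for each fixed spread $v$. Put $b=\min\{a_1,a_2,1\}/(6C_0)$ and $l=\lfloor\beta'p\rfloor$.

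Take a $b$-net $\mathcal N_1$ of the spectral unit ball of $\R^{p\times l}$, and a $C_0b$-net $\mathcal N_2$ of the ball of radius $C_0$ in $\R^l$. Their sizes are at most $(3/b)^{pl}$ and $(3/b)^l$. Call $i$ bad for $B\in\mathcal N_1$ if, for some $w\in\mathcal N_2$, the vector $Bw$ is spread and $\sigma_{a_2p}\{(Bw)_{Z_i}\}<a_2$. For fixed $B$ these events are independent over $i$, and for small $\beta'$ each has probability at most $e^{-a_2p/2}$. The probability that some $B$ has more than $\beta p$ bad indices is thus at most $(3/b)^{pl}2^pe^{-a_2\beta p^2/2}$, which tends to zero for small $\beta'$.

Given $\mathcal U$, choose $B\in\mathcal N_1$ within $b$ of an orthonormal basis of an $l$-dimensional space containing $W^\top\mathcal U$. If \eqref{eq:low_rank} fails for $i$ and a unit vector $y$, then $W^\top y$ is within $3C_0b$ of some $Bw$ with $w\in\mathcal N_2$. This vector is spread, and $\sigma_{a_2p}\{(Bw)_{Z_i}\}<b+3C_0b\leq a_2$. Hence $i$ is bad for $B$.
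\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $a$ be the constant of Lemma~\ref{lem:rows} for the level $\varrho_0=\theta+\theta(1-\theta)/2$, and let $b,\beta'$ be those of Lemma~\ref{lem:low_rank} for $\beta=a/2$. We choose three further constants in the order $\omega,\omega_1,\nu$, each sufficiently small given the previous ones, and put $\varrho=\theta+\omega_1$. We work on the event that \eqref{eq:basic} and these two lemmas hold, and that Lemma~\ref{lem:global} holds for both $\omega$ and $\omega_1$.

Let $V\in\mathcal V_r$, let $O,D',Z'$ be as in \eqref{eq:reduction}, and put $\epsilon=\min_P\|O-P\|_F\leq2\sqrt p$. Then $L_F(V)\leq\epsilon+R_F(V)$. As $\gamma\leq1$, the theorem follows once we show that $\nu\gamma\epsilon\leq3C_0R_F(V)$. Suppose that this fails. Then $\epsilon>0$, and \eqref{eq:reduction} gives
\begin{align}\label{eq:contrary}
\|OD-D'O\|_F\leq\nu\gamma\epsilon,\qquad\|(OW)_{Z'}\|_F\leq\nu\epsilon .
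\end{align}
These inequalities are preserved when the rows of $O$ change signs, or are permuted together with $D'$ and $Z'$. We derive a contradiction in four steps.

\emph{Step 1: the average error is small.} Order the rows so that the diagonal of $D'$ is decreasing. The Hoffman--Wielandt inequality gives $\|D-D'\|_F\leq\|ODO^\top-D'\|_F$, and so $\|OD-DO\|_F\leq4\nu\gamma\sqrt p$. Lemma~\ref{lem:global} with $\omega_1$ therefore applies to $A=O$. Since $\|Q_jO\Pi_j\|_2\leq1$, it gives
\begin{align*}
\sum_{i,l}O_{il}^2\,\frac{|Z_i'\setminus Z_l|}{p}=\frac1p\sum_j\|Q_jO\Pi_j\|_F^2\leq C\omega_1p .
\end{align*}
For $l\neq l'$, \eqref{eq:basic} shows that $|Z_i'\setminus Z_l|+|Z_i'\setminus Z_{l'}|\geq|Z_i'|-|Z_l\cap Z_{l'}|\geq\theta(1-\theta)p/2$. In each row, all weights except possibly one are thus at least $\theta(1-\theta)/4$. By Lemma~\ref{lem:polar}(ii),
\begin{align}\label{eq:average}
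\epsilon^2\leq4\sum_i\sigma_1(o_i)^2\leq C\omega_1p .
\end{align}

\emph{Step 2: the error is nearly of low rank.} Reorder the rows and change their signs so that $X=O-I$ has $\|X\|_F=\epsilon$, and denote its rows by $x_i$. Call $i$ regular if $\|x_i\|\leq1/2$ and $|Z_i'\setminus Z_i|\leq\omega p/2$. The non-zero elements of $W$ are at least $1/(K\sqrt p)$ in absolute value, so
\begin{align*}
|Z'\setminus Z|\leq K^2p\,\|(OW-XW)_{Z'}\|_F^2\leq Cp\epsilon^2 .
\end{align*}
By \eqref{eq:average}, at most $C\epsilon^2/\omega\leq\omega p/4$ indices are irregular.

Let $Y$ be $X$ with its irregular rows replaced by zeros. Put $Z_i''=Z_i\cap Z_i'$ for regular $i$ and $Z_i''=Z_i$ otherwise. Then $|Z_i''|\geq(1-\theta-\omega)p$ and $|Z_i\setminus Z_i''|\leq\omega p$ for all $i$. For regular $i$ we have $O_{ii}\geq1/2$, and hence $|d_i-d_i'|\leq2\|(D-d_i'I)o_i\|$. As $(D-d_iI)x_i=(D-d_iI)o_i$, it follows from \eqref{eq:contrary} that
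\begin{align}\label{eq:linear}
\|YD-DY\|_F\leq3\nu\gamma\epsilon,\qquad\|(YW)_{Z''}\|_F\leq\nu\epsilon .
\end{align}

We now magnify the error. Put $\delta=e^{-1/\omega}$, $\tau=\delta^{3/5}$, $s=\tau\sqrt p/\epsilon$ and $A=I+sY$. By \eqref{eq:average} and the choice of $\omega_1$, we have $s\geq1$. The orthogonality of $O$ gives
\begin{align*}
(I+sX)(I+sX)^\top-I=(s^2-s)XX^\top .
\end{align*}
This matrix is positive semi-definite with trace at most $\tau^2p$, so at most $\delta^{1/5}p\leq\omega p/2$ of its eigenvalues exceed $\delta$. It differs from $AA^\top-I$ by a matrix of rank at most $\omega p/2$, and thus $N_\delta(AA^\top-I)\leq\omega p$. The other assumptions of Lemma~\ref{lem:global}, for $A$ and $Z''$, follow from \eqref{eq:linear} and $W_{Z''}=0$.

Let $Q_j$ now refer to $Z''$. Then $Q_j\Pi_j=0$, so $Q_jA\Pi_j=sQ_jY\Pi_j$, and this matrix has Frobenius norm at most $\tau\sqrt p$. If $n_j$ of its singular values exceed $\delta^{2/3}$, its nuclear norm is at most $\tau\sqrt{pn_j}+\delta^{2/3}p$. Lemma~\ref{lem:global} gives $\sum_jn_j\leq C\omega p^2$, and $\delta^{2/3}/\tau=\delta^{1/15}\leq\sqrt\omega$. Averaging over $j$ and dividing by $s$, we get
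\begin{align*}
\Big\|\frac1p\sum_jQ_jY\Pi_j\Big\|_*\leq C\epsilon\sqrt{\omega p}.
\end{align*}
The average has a zero diagonal. Its other elements are $Y_{il}|Z_i''\setminus Z_l|/p$, where the weights are within $2\omega$ of $\theta(1-\theta)$. It therefore differs from $\theta(1-\theta)$ times the off-diagonal part of $Y$ by at most $2\omega\epsilon\sqrt p$ in nuclear norm. Moreover, $|X_{ii}|=\|x_i\|^2/2$, so the diagonal of $Y$ has nuclear norm at most $\epsilon^2\leq\tau\epsilon\sqrt p$. Altogether, $\|Y\|_*\leq C\epsilon\sqrt{\omega p}$. The best approximation $\tilde Y$ of $Y$ with rank $l=\lceil\sqrt\omega\,p\rceil\leq\beta'p$ thus satisfies
\begin{align}\label{eq:approximation}
\|Y-\tilde Y\|_F\leq\|Y\|_*/\sqrt l\leq C\omega^{1/4}\epsilon .
\end{align}

\emph{Step 3: the error lies in a few rows.} Apply Lemma~\ref{lem:low_rank} to the row space of $\tilde Y$. Let $\mathcal I$ consist of the irregular indices and of those for which \eqref{eq:low_rank} fails, so that $|\mathcal I|\leq ap$. Let $\hat y_i$ be the restriction of the row $y_i$ to the interval \eqref{eq:interval} with $\lambda=d_i$. By \eqref{eq:linear}, $\sum_i\|y_i-\hat y_i\|^2\leq(6\nu\epsilon)^2$. For $i\notin\mathcal I$ we have $x_i=y_i$ and $|Z_i\setminus Z_i''|\leq bp$. Hence \eqref{eq:low_rank}, applied to $\hat y_i$, gives
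\begin{align*}
\|x_i\|\leq C\big\{\|(W^\top y_i)_{Z_i''}\|+\|y_i-\hat y_i\|+\|y_i-\tilde y_i\|\big\}.
\end{align*}
Using \eqref{eq:linear}, \eqref{eq:approximation} and $\nu\leq\omega^{1/4}$, we obtain
\begin{align}\label{eq:few_rows}
\sum_{i\notin\mathcal I}\|x_i\|^2\leq C\sqrt\omega\,\epsilon^2 .
\end{align}

\emph{Step 4: the remaining rows.} The $l$th row and the $l$th column of $X$ both have squared norm $2-2O_{ll}$. For $i\in\mathcal I$, let $u_i$ be the restriction of $o_i$ to $\mathcal I$. By \eqref{eq:few_rows},
\begin{align*}
\sum_{i\in\mathcal I}\|o_i-u_i\|^2\leq\sum_{l\notin\mathcal I}\|Xe_l\|^2\leq C\sqrt\omega\,\epsilon^2 .
\end{align*}
Each $u_i$ has at most $ap$ non-zero elements and $\varrho\leq\varrho_0$, so \eqref{eq:rows} gives
\begin{align*}
\sigma_1(o_i)\leq C\big\{\|(W^\top o_i)_{Z_i'}\|+\|o_i-u_i\|\big\},\qquad i\in\mathcal I .
\end{align*}
For $i\notin\mathcal I$ we have $\sigma_1(o_i)\leq\|x_i\|$. Combining these bounds with \eqref{eq:contrary}, \eqref{eq:few_rows} and Lemma~\ref{lem:polar}(ii) yields
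\begin{align*}
\epsilon^2\leq4\sum_i\sigma_1(o_i)^2\leq C\sqrt\omega\,\epsilon^2 .
\end{align*}
The constant $C$ does not depend on $\omega$. For small $\omega$ this contradicts $\epsilon>0$, concluding the proof.
\end{proof}

\end{document}
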